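\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{^{\mathsf{T}}}
\newcommand{\bbx}{\mathbf{x}}
\newcommand{\bbv}{\mathbf{v}}
\newcommand{\bbA}{\mathbf{A}}
\newcommand{\bbB}{\mathbf{B}}
\newcommand{\bbC}{\mathbf{C}}
\newcommand{\bbG}{\mathbf{G}}
\newcommand{\bbP}{\mathbf{P}}
\newcommand{\bbS}{\mathbf{S}}
\newcommand{\bbZ}{\mathbf{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\parabold}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
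\newtheorem{definition}{Definition}

\begin{document}
\title{Chaos of Learning Beyond the Iterates:\\
Irreproducible Average Welfare on an Open Set of Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of learning algorithms in games can be chaotic. The usual remedy is to report time averages, which are also the subject of no-regret guarantees. We show that this remedy can fail, robustly in the game and from almost every starting point.

For any $\alpha>0$ and $\rho\in(0,1/4)$, we construct a nonempty open set of bimatrix games, with payoffs in $(0,1)$ and size depending on $\alpha$ and $\rho$, that has two properties. First, for almost every starting point and every large $T$, one perturbation of the start of size at most $T^{-\alpha}$ keeps the time-averaged social welfare at least $1-\rho$ at all horizons from $T$ on, while another keeps it at most $\rho$. Second, for almost every pair of starting points, however close, each of the four high/low combinations of the two average welfares occurs on a set of horizons of lower logarithmic density at least $1/4-\rho$.

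One set of games works for Multiplicative Weights Update (MWU), Optimistic MWU, and plain or optimistic Follow-the-Regularized-Leader over a class of separable regularizers. The class contains the entropic, Tsallis and log-barrier regularizers, but not the Euclidean one. The step-sizes are $\ep t^{-\beta}$, with any $\beta\in[0,1)$ and any sufficiently small $\ep$. In particular, the result covers MWU with $O(\sqrt T)$ regret.
\end{abstract}

\section{Introduction}

Suppose two machines run the same learning algorithm in the same game, and their initial states differ by a rounding error. Will they report the same result? Cheung and Tao~\cite{CT2020} put this question of reproducibility at the center of the study of chaos in games. Building on the volume analysis of Cheung and Piliouras~\cite{CP2019,CP2020}, they found families of bimatrix games of positive Lebesgue measure in which Multiplicative Weights Update (MWU), Follow-the-Regularized-Leader (FTRL) or Optimistic MWU (OMWU) is Lyapunov chaotic.

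These theorems concern the cumulative payoff vectors, and they apply for as long as the trajectories stay in a given region, typically one in which all strategies have probability bounded below. They leave open whether a small error changes what an experimenter would eventually report. We show that it can. Proofs that are omitted from the main text are given in the appendices.

\parabold{Chaos and Time Averages.}
An experimenter usually reports an average, such as the average payoff or the empirical distribution of play. In well-studied chaotic examples, averages behave well. In a zero-sum game, the average payoff of no-regret learners converges to the value of the game~\cite{CL2006}. In two-strategy congestion games, the average strategy converges to equilibrium even when the iterates are chaotic, and Bielawski et al.~\cite{BCFMP2026} use invariant measures to predict the averages of other observables. Piliouras et al.~\cite{PGLM2026} give multi-player games in which chaotic replicator dynamics converge on average to a Nash equilibrium. One might therefore hope that averaging, together with a vanishing step-size, optimism or a different regularizer, restores reproducibility.

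\parabold{Game Decomposition.}
Cheung and Tao analyze a given game by splitting it into a zero-sum part, a coordination part and trivial matrices. We use a decomposition to build games. Our games are sums of three components. The first is a nearly coordination game whose best-response cycle acts as a clock. The second is much smaller, and makes the players apply a prescribed map of the plane once per tick of the clock. The third consists of trivial matrices. It has no effect on play, but it converts the state of that map into welfare.

\parabold{Our Contributions.}
We address the following question.
\begin{center}
\emph{Can an arbitrarily small error decide the long-run average performance of learning,}\\
\emph{on an open set of games and from almost every starting point?}
\end{center}
The answer is yes. We consider plain and optimistic FTRL with step-sizes $\ep t^{-\beta}$, where $0\le\beta<1$ and $\ep$ is small, and with any regularizers from the class in Definition~\ref{def:reg}. Given $\alpha$ and $\rho$, call the average welfare \emph{high} if it is at least $1-\rho$, and \emph{low} if it is at most $\rho$. Theorem~\ref{thm:main} gives one open set of games, with payoffs in $(0,1)$, on which all these algorithms have the following properties.
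\begin{itemize}
\item \emph{A tiny error can decide the outcome permanently.} For almost every start and every large $T$, a perturbation of size at most $T^{-\alpha}$ makes the average welfare high at all horizons from $T$ on, and another makes it low. So the eventually high starts and the eventually low starts are both dense in the whole space.
\item \emph{Typical errors also change the outcome.} For almost every pair of starts, each of the four combinations of high and low has lower logarithmic density at least $1/4-\rho$. These are nearly the frequencies of two independent fair coins.
\end{itemize}
Here ``almost every'' refers to Lebesgue measure on the entire cumulative payoff space, and no exit time limits the statements. Modulo trivial matrices, the zero-sum part of our games is at most a $\rho$ fraction of the coordination part.

The proof has two main ingredients. A quadratic Lyapunov function shows that almost every run locks onto the clock. A flow identity then controls the derivative of the run: while one player switches between strategies, the summed Jacobians of her choice map define an approximate unit flow from her old strategy to her new one. Only the routing of this flow depends on the algorithm, and our construction is insensitive to the routing.

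The games are specially constructed and large, and we make no claim about typical games. The amplification of errors that we prove is polynomial in $T$, of any prescribed degree. The Euclidean regularizer and large step-sizes are not covered.

\parabold{Further Related Work.}
Our clock is a cycle of the kind discovered by Shapley~\cite{Shapley1964}; see Foster and Young~\cite{FY1998} for cycling in games of coordination. The relation between time averages of replicator dynamics and best-response dynamics is due to Gaunersdorfer and Hofbauer~\cite{GH1995} and to Hofbauer, Sorin and Viossat~\cite{HSV2009}, and our rescaling argument follows their idea. Daskalakis et al.~\cite{DFPPV2010} showed that the averages of MWU need not converge in Shapley's game. Non-convergence by cycling does not by itself imply sensitivity to the start.

For continuous-time fictitious play, Cowan~\cite{Cowan1992} and van Strien and Sparrow~\cite{vSS2011} found invariant subshifts of finite type. For replicator dynamics, Sato, Akiyama and Farmer~\cite{SAF2002} observed chaos numerically. Andrade, Frongillo and Piliouras~\cite{AFP2021} showed that single-population replicator dynamics approximate arbitrary flows, on invariant subsets and over finite horizons. Hirota~\cite{Hirota2026} uses a clocked construction in a study of noncomputable basin probabilities. Li--Yorke chaos of MWU with large step-sizes goes back to Palaiopanos, Panageas and Piliouras~\cite{PPP2017}. We know of no earlier proof that the time averages of a no-regret algorithm are chaotic from almost every start on an open set of games.

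Computing with switching times is a known idea in hybrid systems~\cite{AMP1995} and in spiking networks~\cite{Maass1997}. Invariant cones, indefinite Lyapunov forms and cylinder counting are standard tools of hyperbolic dynamics.

\section{Preliminary}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\one_i$ for the $i$-th basis vector. We identify $\cc$ with $\rr^2$, and $\inner{\cdot}{\cdot}$ is the real inner product.

\parabold{Bimatrix Games.}
Let $(\bbA,\bbB)$ be a bimatrix game with $D$ strategies in total. We stack the two mixed strategies into one vector $\bbx\in\rr^D$ and identify the game with
$\bbG=\left[\begin{smallmatrix}0&\bbA\\ \bbB\trans&0\end{smallmatrix}\right]$.
Then $\bbG\bbx$ lists the expected payoffs of all strategies, and $\bbx\trans\bbG\bbx$ is the \emph{social welfare}, the sum of the two players' payoffs.

As in~\cite{CT2020}, the zero-sum and coordination parts of the game are $\bbZ=(\bbA-\bbB)/2$ and $\bbC=(\bbA+\bbB)/2$. A matrix is \emph{trivial} if its entries have the form $u_j+v_k$. We write $r(\cdot)$ for the distance to the trivial matrices in the entrywise maximum norm.

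\parabold{MWU, FTRL and OMWU in Games.}
A player with regularizer $h$ responds to a vector $\bbv$ with the mixed strategy
$\bbx(\bbv)=\argmax_{\bbx}\{\inner{\bbv}{\bbx}-\sum_i h(x_i)\}$.

\begin{definition}\label{def:reg}
A regularizer $h\in C^2((0,1])$, extended to $0$ by its possibly infinite limit, is \emph{admissible} if $w:=1/h''$ is positive and nondecreasing, $w(0+)=0$, $w(1)=1$, and $w(x)/x^2$ is nonincreasing. We set $w(0)=0$.
\end{definition}

In particular $x^2\le w(x)\le 1$. The functions $w(x)=x^k$ with $0<k\le2$ qualify. They give the entropy for $k=1$, the log-barrier for $k=2$, and Tsallis regularizers otherwise.

In an \emph{admissible dynamic}, each player has her own admissible regularizer and her own optimism weight in $[0,1]$. Both use the step-sizes $\ep_t=\ep t^{-\beta}$, where $\beta\in[0,1)$. Let $\Theta$ be the diagonal matrix of the optimism weights. From a \emph{start} $\bbP^1\in\rr^D$, the vector of \emph{scores} evolves by
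\begin{equation}\label{eq:update}
\bbx^t=\bbx(\ep_t\bbP^t),\qquad
\bbP^{t+1}=\bbP^t+\bbG\bbx^t+\Theta\bbG(\bbx^t-\bbx^{t-1}),\qquad \bbx^0:=\bbx^1,
\end{equation}
where the choice map is applied to each player separately. With the entropy, $\Theta=0$ is MWU and $\Theta=\mathbf I$ is OMWU. MWU with $\beta=1/2$ has regret $O(\sqrt T)$~\cite{CL2006}. Summing~\eqref{eq:update} gives
\begin{equation}\label{eq:summed}
\bbP^t=\bbP^1+\bbG\sum_{1\le s<t}\bbx^s+\Theta\bbG(\bbx^{t-1}-\bbx^1).
\end{equation}

\begin{lemma}\label{lem:basic}
Admissible regularizers and dynamics have the following properties.
\begin{enumerate}[(i)]
\item If $v_i\le v_j$, then $0\le x_j-x_i\le v_j-v_i$. The choice map is $C^1$. Its Jacobian is uniformly continuous, has norm at most $1$, and equals
\[
\bbS=\sum_{i<j}S_{ij}(\one_j-\one_i)(\one_j-\one_i)\trans,\qquad
S_{ij}=\frac{w(x_i)w(x_j)}{\sum_k w(x_k)}\le\min\{w(x_i),w(x_j)\}.
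\]
\item There is a nonincreasing $\chi:[0,\infty)\to[0,1]$ with $\int\chi=1$ such that, if $v_j-v_i\ge\Delta>0$, then $x_i\le1/\Delta$ and $w(x_i)\le\chi(\Delta)$. In particular $\Delta\chi(\Delta)\to0$ as $\Delta\to\infty$.
\item If $8\ep\|\bbG\|\le1$, then the difference $\tilde\bbP^t$ of any two runs satisfies $|\tilde\bbP^{t+1}-\tilde\bbP^t|\le4\ep\|\bbG\|\,|\tilde\bbP^t|$, and $\bbP^1\mapsto\bbP^t$ is a $C^1$ diffeomorphism of $\rr^D$.
\end{enumerate}
\end{lemma}

\parabold{Time Averages.}
The \emph{average welfare} at horizon $T$ of the run with start $\bbP$ is
\[
W_T(\bbP)=\frac1T\sum_{t=1}^T(\bbx^t)\trans\bbG\bbx^t .
\]
An average changes appreciably only when $T$ changes by a constant factor, so we measure sets of horizons on a logarithmic scale. The \emph{lower logarithmic density} of $\mathcal T\subset\mathbb N$ is $\liminf_{N\to\infty}\frac1{\log N}\sum_{T\in\mathcal T,\,T\le N}\frac1T$.

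\section{Bimatrix Games}\label{sec:bimatrix}

Section~\ref{sec:tools} presents two tools and assembles a game from them. Section~\ref{sec:results} describes learning in this game and derives the main theorem. Throughout, $\Lambda\ge100$ is a parameter and $\mu:=\Lambda^{-6}$.

\subsection{Tools for Constructing the Games}\label{sec:tools}

\parabold{First Tool: A Clock.}
Let $\omega=e^{\mathrm i\pi/3}$. There are six \emph{blocks}, indexed modulo $6$. Player 1 owns the even blocks and Player 2 owns the odd blocks. The payoff to block $a$ against block $b$ is
\[
g(a,b)=\re\big(e^{\mathrm i\psi}\omega^{b-a}\big).
\]
For $\psi=0$ this is a coordination game. For small $\psi>0$, the replies to $b$ are, from best to worst, $b+1$, $b-1$ and $b+3$. The two payoff gaps are $\gamma_1=\sqrt3\sin\psi$ and $\gamma_2=\cos(\pi/3+\psi)+\cos\psi$. We choose the small $\psi=O(1/\Lambda)$ for which
\begin{equation}\label{eq:psi}
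\gamma_1\Lambda^3=(\gamma_1+\gamma_2)\Lambda^2+\gamma_2\Lambda+\gamma_1 .
\end{equation}
Then $\gamma_1\ge1/\Lambda$.

An \emph{ideal run} is a family of nondecreasing functions $M_a:[0,\infty)\to[0,\infty)$, the times spent on the blocks, with two properties. Each player's three functions sum to the elapsed time. Also, $M_a$ is locally constant at times when $a$ is not a \emph{leader}, meaning a block of its owner with the largest score $\sum_b g(a,b)M_b$. The scores of the even and odd blocks are $\re(p\omega^{-a})$ and $\re(q\omega^{-a})$ respectively, where
\begin{equation}\label{eq:pq}
z=(p,q)=e^{\mathrm i\psi}\Big(\sum_{b\text{ odd}}M_b\omega^b,\ \sum_{b\text{ even}}M_b\omega^b\Big).
\end{equation}
A \emph{spiral} is an ideal run made of consecutive \emph{stages} $n\in\mathbb Z$, such that in the interior of stage $n$ the leaders are exactly $n$ and $n+1$, and the length $\ell_n$ of stage $n$ is proportional to $\Lambda^n$. We call $s$ the \emph{relative time} in stage $n$ when the time is $\ell_n(s+\frac1{\Lambda-1})$. Thus stage $n$ corresponds to $0\le s\le 1$.

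\begin{lemma}\label{lem:clock}
For every ideal run there is $t_*\in[0,\infty]$ such that $z(t)=0$ for $t\le t_*$, and $|z(t)|\ge(t-t_*)/4$ for $t>t_*$. If $t_*=0$, the run is a spiral.
\end{lemma}

\parabold{Second Tool: Upper Envelopes.}
Against a fixed pure strategy, a learner's scores are linear in time, and she follows their upper envelope. We use this envelope to evaluate a function. Consider \emph{lines}
\[
L_i(s,\xi)=\lambda_is+\nu_i+\inner{e_i}{\xi},\qquad i=0,\dots,m,
\]
whose heights depend on an input $\xi\in\cc$. Attach an \emph{output} $c_i\in\cc$ to each line. Let $\pi_i(\xi)$ be the length of the set of $s\in[0,1]$ at which $L_i$ is on top, and put $F(\xi)=\sum_ic_i\pi_i(\xi)$.

Two lines are \emph{adjacent at $\xi$} if both are on top at a common $s\in[0,1]$. A \emph{unit flow at $\xi$} is a family of numbers $J_{ij}\ge0$, $i<j$, supported on adjacent pairs, with $\sum J_{ij}(\one_j-\one_i)=\one_m-\one_0$.

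\begin{lemma}\label{lem:envelope}
Let $f:\rr^2\to\rr^2$ be smooth with $|f|\le1$. There are lines with $L_0\equiv0$ and $0=\lambda_0<\dots<\lambda_m$, outputs with $c_0=0$, and a distinguished \emph{red} line, such that the following hold on the disc $|\xi|\le H:=3\max_i|c_i|+2$.
\begin{enumerate}
\item[(E1)] $L_0$ is alone on top for $s\le\Lambda^{-2}/2$, and $L_m$ is alone on top for $s\ge1$.
\item[(E2)] If $\re\xi\ge1/\Lambda$, the red line is alone on top on $[\Lambda^{-2},1-\Lambda^{-1}]$. If $\re\xi\le-1/\Lambda$, it is never on top.
\item[(E3)] Every sequence in the disc with $|\xi_{n+1}-\mu\xi_{n-5}-F(\xi_n)|\le\mu$ satisfies $|\xi_n|\le2$ and $|\xi_{n+1}-f(\xi_n)|\le4\mu$ after a uniformly bounded number of terms.
\item[(E4)] If $|\xi|\le2$, every unit flow at $\xi$ satisfies
\[
\Big\|\sum_{i<j}J_{ij}\frac{(c_j-c_i)(e_j-e_i)\trans}{\lambda_j-\lambda_i}-Df(\xi)\Big\|\le\frac14 .
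\]
\item[(E5)] Some linear map $\Pi:\rr^m\to\rr^2$ sends $(\lambda_i)_{i\ge1}$ and $(\nu_i)_{i\ge1}$ to $0$, and sends $(\inner{e_i}{\xi})_{i\ge1}$ to $\xi$ for every $\xi$.
\end{enumerate}
\end{lemma}

\parabold{Assembling the Game.}
Split each block $a$ into \emph{clones} $(a,0),\dots,(a,m)$, one for each line. The clones that correspond to the red line are the \emph{red strategies}. Put $\kappa=(1-\mu)\Lambda^4/(\Lambda+1)\ge\Lambda^3/2$. For small $\sigma>0$, define $\bbG_\sigma$ by letting the payoff to $(a,i)$ against $(b,j)$ be
\begin{equation}\label{eq:game}
g(a,b)+\sigma\cdot
\begin{cases}
\kappa\nu_i-\Lambda^{-2}\lambda_i&\text{if }b=a+3,\\
\Lambda\inner{e_i}{c_j}&\text{if }b=a-1,\\
\lambda_i&\text{if }b=a+1.
\end{cases}
\end{equation}
The opponent visits these three cases in the order shown. The first sets the intercepts of the lines of block $a$. The second writes the output of block $a-1$ into the input of block $a$. The third makes $s$ increase, so that the owner of block $a$ follows the envelope.

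Let $\calU_\sigma$ be the open set of all bimatrix games of this size whose payoffs differ from those of $\bbG_\sigma$ by less than $\sigma^2$.

\subsection{Results for Bimatrix Games}\label{sec:results}

Our first result says that, from almost every start, the learners iterate $f$ and reproduce its derivative. We write $\partial$ for the derivative with respect to the start in a chosen direction.

\begin{theorem}\label{thm:sim}
Fix $\Lambda\ge100$, a smooth $f$ with $|f|\le1$, and lines as in Lemma~\ref{lem:envelope}. Let $\sigma$ be sufficiently small. For each game in $\calU_\sigma$ and each pair of admissible regularizers there is $\ep_0>0$ such that every admissible dynamic with these regularizers and $\ep\le\ep_0$ has the following property.

Almost every start has a neighborhood $V$ carrying $C^1$ functions $\tau_n:V\to(1,\infty)$ and $\xi_n:V\to\cc$, $n\ge n_0$, such that:
\begin{enumerate}[(i)]
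\item $|\tau_{n+1}/\tau_n-\Lambda|\le\mu$, $|\xi_n|\le2$ and $|\xi_{n+1}-f(\xi_n)|\le4\mu$.
\item For $T\in[\tau_n,\tau_{n+1}]$, let $R$ be the total probability that the two players put on red strategies in the rounds $\tau_n\le t\le T$. If $\re\xi_n\ge1/\Lambda$, then $R\ge T-\tau_n-2T/\Lambda$. If $\re\xi_n\le-1/\Lambda$, then $R\le T/\Lambda$.
\item There are quantities $r_n\ge0$, continuous in the start and the direction, with
\[
|\partial\xi_{n+1}-Df(\xi_n)\partial\xi_n|\le|\partial\xi_n|+r_n,\qquad r_{n+1}\le4(|\partial\xi_n|+r_n).
\]
\item For every start in $V$, every $n\ge n_0$ and every unit vector $u\in\rr^2$, some direction has $|\partial\xi_n-u|+r_n\le1/10$.
\end{enumerate}
Up to a shift of the index, the tail of the sequence $(\tau_n,\xi_n)$ depends only on the run, and not on $V$.
\end{theorem}

We apply this to a map that wraps a circle around itself many times.

\begin{theorem}[Main theorem]\label{thm:main}
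For every $\alpha>0$ and $\rho\in(0,1/4)$ there is a nonempty open set $\calG$ of bimatrix games of a fixed size, with payoffs in $(0,1)$ and $r(\bbZ)\le\rho\,r(\bbC)$, for which the following holds. For each game in $\calG$ and each pair of admissible regularizers there is $\ep_0>0$ such that every admissible dynamic with these regularizers and $\ep\le\ep_0$ satisfies:
\begin{enumerate}[(a)]
\item For almost every start $\bbP$ and every sufficiently large $T$ (depending on $\bbP$), there are starts $\bbP^+$ and $\bbP^-$ within distance $T^{-\alpha}$ of $\bbP$ such that
\[
W_{T'}(\bbP^+)\ge1-\rho\quad\text{and}\quad W_{T'}(\bbP^-)\le\rho\qquad\text{for all }T'\ge T.
\]
\item For almost every pair of starts $(\bbP,\bbP')$ and all $I,I'\in\{[0,\rho],[1-\rho,2]\}$, the set of $T$ with $W_T(\bbP)\in I$ and $W_T(\bbP')\in I'$ has lower logarithmic density at least $1/4-\rho$.
\end{enumerate}
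\end{theorem}

\begin{proof}
Take $\Lambda$ large in terms of $\rho$, and take an integer $K\ge\max\{\Lambda^6,2(2\Lambda)^{\alpha+1}\}$. In this proof $O(\cdot)$ hides absolute constants, while $c$ and $C$ may depend on the neighborhoods under discussion.

\parabold{Step 1: The map and the games.}
Let $\Gamma=\mathrm{diag}(2000K,100K)$ and $u_j=(j/(10K),0)$ for $1\le j\le K$. The ellipses $E_j=\{\xi:|\Gamma(\xi-u_j)|\le0.9\}$ are disjoint and lie in $|\xi|<1/4$. Choose a smooth $f$ with
\[
f(\xi)=\Gamma(\xi-u_j)\text{ on }E_j,\qquad f(\xi)=(\xi/|\xi|)^K\text{ for }|\xi|\ge\tfrac12,\qquad 0.7<|f|\le1\text{ elsewhere}.
\]
Such an $f$ exists because the winding number $K$ on the outer circle is the sum of the winding numbers on the $K$ ellipses. Hence the argument of $f$ extends over the region between them, and the modulus can be extended separately.

Apply Theorem~\ref{thm:sim}, with $\sigma$ so small that all payoffs in $\calU_\sigma$ lie in $(-2,2)$. Form $\calG$ from $\calU_\sigma$ by replacing each payoff $y$ with $(y+2)/\Lambda$, and then giving each player a bonus of $1-4/\Lambda$ whenever her \emph{opponent} plays red. The set $\calG$ is open, and its payoffs lie in $(0,1)$.

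The constant and the bonus shift all scores of a player equally. So the play is that of the game in $\calU_\sigma$, with $\ep$ divided by $\Lambda$ and the start multiplied by $\Lambda$, and Theorem~\ref{thm:sim} still applies. If $R_T$ is the total probability put on red strategies up to round $T$, then
\begin{equation}\label{eq:welfare}
W_T=R_T/T+O(1/\Lambda).
\end{equation}
The bonuses are trivial matrices and $|g(a,b)-g(b,a)|\le\gamma_1$, so $r(\bbZ)=O(\Lambda^{-2})$ for small $\sigma$. On the clones $0$ of the blocks $\{0,2\}\times\{3,5\}$, the alternating sum of the four entries of $\bbC$ has absolute value at least $2/\Lambda$. This sum vanishes for trivial matrices, so $r(\bbC)\ge1/(2\Lambda)$. Thus $r(\bbZ)\le\rho\,r(\bbC)$.

\parabold{Step 2: Almost every run reaches the circle.}
Work in a neighborhood $V$ from Theorem~\ref{thm:sim}. If $|\xi_n|\ge1/2$ for some $n\ge n_0$, then all later terms lie within $4\mu$ of the unit circle. Call such a start \emph{captured}. The captured starts form an open set. Let $\calN$ be its complement in $V$. On $\calN$ we have $|f(\xi_n)|\le0.6$ for all $n\ge n_0$, so each $\xi_n$ lies in one of the smaller ellipses $E_j'=\{|\Gamma(\xi-u_j)|\le0.6\}$.

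Say that a direction is \emph{horizontal at $n$} if $\re\partial\xi_n\ne0$ and both $|\im\partial\xi_n|$ and $r_n$ are at most $|\re\partial\xi_n|$. If this holds and $\xi_n\in E_j$, then Theorem~\ref{thm:sim}(iii) shows that the direction is horizontal at $n+1$, and that $|\re\partial\xi_{n+1}|\ge1000K|\re\partial\xi_n|$. By Theorem~\ref{thm:sim}(iv) and continuity, each point of $V$ has a neighborhood filled by parallel segments whose direction is horizontal at $n_0$, with $|\re\partial\xi_{n_0}|\ge1/2$. Fix one such segment.

On an interval that is horizontal at $n$, the curve $\xi_n$ is a $1$-Lipschitz graph over the real axis. For each $j$, take the convex hull of the points of the interval with $\xi_n\in E_j'$. On this hull the two coordinates of $\Gamma(\xi_n-u_j)$ are at most $0.6$ and $0.66$ in absolute value. So $\xi_n\in E_j$ there, and the hull is horizontal at $n+1$. By induction, the part of $\calN$ on the segment is covered by $K^k$ intervals of length at most $C(1000K)^{-k}$, for every $k$. By Fubini's theorem $\calN$ is null. Countably many neighborhoods $V$ suffice, so almost every start is captured.

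\parabold{Step 3: Expansion along the circle.}
Fix a captured start. Increase $n_0$ and shrink $V$ so that all $\xi_n$ with $n\ge n_0$ lie within $4\mu$ of the unit circle. Let $\varphi_n$ be a continuous argument of $\xi_n$, so that $\partial\varphi_n=\im(\partial\xi_n/\xi_n)$. Consider the cone condition
\[
|\partial\xi_n|\le2|\partial\varphi_n|,\qquad r_n\le|\partial\varphi_n|,\qquad\partial\varphi_n\ne0.
\]
By Theorem~\ref{thm:sim}(iv), we can shrink $V$ to a box of parallel segments along which it holds at $n_0$, with $|\partial\varphi_{n_0}|\ge1/2$.

If the condition holds at $n$, then $\partial\xi_{n+1}$ is within $3|\partial\varphi_n|$ of $Df(\xi_n)\partial\xi_n=\mathrm iKf(\xi_n)\partial\varphi_n$, and $r_{n+1}\le12|\partial\varphi_n|$. Since $|f(\xi_n)/\xi_{n+1}-1|\le5\mu$ and $K\ge1/\mu$, the condition holds at $n+1$, and
\begin{equation}\label{eq:expand}
K(1-9\mu)\le\partial\varphi_{n+1}/\partial\varphi_n\le K(1+9\mu).
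\end{equation}

Divide the circle into $K$ equal cells. A cell is \emph{red} if $\cos\varphi\ge2/\Lambda$ on it, \emph{blue} if $\cos\varphi\le-2/\Lambda$ on it, and \emph{grey} otherwise. The fractions $p_{\rm red}$ and $p_{\rm blue}$ of red and blue cells are $1/2-O(1/\Lambda)$, and $p_{\rm grey}\ge1/\Lambda$. Give the index $n$ the color of the cell containing $\varphi_n$.

Let $T\in[\tau_n,\tau_{n+1})$. By Theorem~\ref{thm:sim}(ii) and~\eqref{eq:welfare},
\begin{equation}\label{eq:color}
n\text{ red}\ \Rightarrow\ W_T\ge1-\frac{\tau_n}{T}-O(1/\Lambda),\qquad
n\text{ blue}\ \Rightarrow\ W_T\le\frac{2\tau_n}T+O(1/\Lambda).
\end{equation}
If $n-1$ has the same color as $n$, then $\tau_n$ can be replaced here by $\tau_{n-1}\le2T/\Lambda$. In that case $W_T\ge1-\rho$ or $W_T\le\rho$, respectively.

\parabold{Step 4: Proof of (a).}
Take the segment through $\bbP$. By~\eqref{eq:expand}, for large $n$ there is a closed subinterval within distance $C(K/2)^{-n}$ of $\bbP$ that $\varphi_n$ maps onto $[-1,1]$ modulo $2\pi$. This arc meets only red cells. The image of the subinterval under $\varphi_{n+1}$ has length at least $K$, so it contains another copy of the arc. Continuing gives nested closed intervals. For a start $\bbP^+$ in their intersection, all indices from $n$ on are red. Hence $W_{T'}(\bbP^+)\ge1-\rho$ for all $T'\ge\tau_{n+1}$.

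On $V$ we have $\tau_{n+1}\le C(2\Lambda)^n$. Choose the largest $n$ with $C(2\Lambda)^n\le T$. Then $|\bbP^+-\bbP|\le C'T^{-\alpha-1}$, which is at most $T^{-\alpha}$ for large $T$. The arc $[\pi-1,\pi+1]$ gives $\bbP^-$ in the same way.

\parabold{Step 5: Proof of (b).}
Renumber so that $n_0=0$. Consider an interval of a segment on which $\varphi_n$ stays in one cell. By~\eqref{eq:expand}, $\varphi_{n+1}$ passes through at most $K(1+11\mu)$ consecutive cells on it. At most $K(p_y+11\mu)$ of these have a given color $y$. After $N$ such subdivisions, each interval has length at most $C(K(1-9\mu))^{-N}$. So the starts in $V$ whose indices $1,\dots,N$ have colors $y_1,\dots,y_N$ have measure at most
\begin{equation}\label{eq:cylinder}
C\prod_{k=1}^N\frac{p_{y_k}+11\mu}{1-9\mu}\le Ce^{N/\Lambda}\prod_{k=1}^Np_{y_k}.
\end{equation}

Now take two such boxes $V$ and $V'$. The clocks of two runs can drift apart, so we allow for all slow drifts. An \emph{alignment} of length $N$ is a sequence $(n_k,n_k')_{k\le N}$ in $\{1,\dots,2N\}^2$ whose increments lie in $\{0,1,2\}^2$, and equal $(1,1)$ with at most $N/\Lambda$ exceptions. There are at most $4N^2e^{O(N\log\Lambda/\Lambda)}$ alignments. Call an alignment \emph{bad} for two color sequences if one of the four red/blue pairs occurs along it with frequency below $1/4-2\Lambda^{-1/4}$.

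Suppose first that all colors are independent with law $p$. After the exceptional steps are deleted, the color pairs along a fixed alignment are independent. By Hoeffding's inequality, the alignment is bad with probability at most $4e^{-N/\sqrt\Lambda}$. Apply~\eqref{eq:cylinder} to words of length $2N$ in both boxes. The pairs in $V\times V'$ that have a bad alignment of length $N$ then have measure at most
\[
CN^2\exp\big(O(N\log\Lambda/\Lambda)-N/\sqrt\Lambda\big).
\]
This is summable for large $\Lambda$. By the Borel--Cantelli lemma, almost every pair has no bad alignment of large length.

Fix such a pair, and write $T=\Lambda^y$. For each run, the intervals $[\tau_n,\tau_{n+1})$ have length within $\mu$ of $1$ in the variable $y$. When $y$ increases by $1$, the current index therefore increases by $0$, $1$ or $2$. It increases by exactly $1$ unless $y$ is within $\mu$ of an endpoint. Sample the two current indices at $y=y_0+v+k$ for $1\le k\le N$, where $y_0$ is a large constant and $v\in[0,1)$. The average over $v$ of the number of exceptional steps is $O(\mu N+1)$. By Markov's inequality, for large $N$ the samples form an alignment for all $v$ outside a set of measure $1/\Lambda$. Integrating over $v$ shows that each red/blue pair occurs on a set of $y$ of lower density at least $1/4-3\Lambda^{-1/4}$.

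Finally, discard the horizons at which $\tau_n/T>\rho/4$ for either run. They have upper density $O(\log(4/\rho)/\log\Lambda)$ in $y$. At the remaining horizons, \eqref{eq:color} turns red into $W_T\ge1-\rho$ and blue into $W_T\le\rho$. Density in $y$ is logarithmic density in $T$, so (b) holds on $V\times V'$ when $\Lambda$ is large. Countably many such products cover almost every pair.
\end{proof}

\appendix

\section{Proofs of the Lemmas in Sections~\ref{sec:prelim} and~\ref{sec:bimatrix}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Let $\phi$ be the inverse of $h'$, extended by $0$ on the left if $h'(0+)$ is finite, and with slope $1$ on the right. Since $w(0+)=0$, the function $\phi$ is $C^1$, with $\phi'=w\circ\phi\in[0,1]$ wherever $\phi\le1$. The optimality conditions read $x_i=\phi(v_i-y)$, where $y$ is determined by $\sum_ix_i=1$. As $\sum_kw(x_k)\ge w(1/D)>0$, the implicit function theorem gives the Jacobian $\mathrm{diag}(\mathbf w)-\mathbf w\mathbf w\trans/\sum_kw_k$, where $w_k=w(x_k)$. This matrix equals $\bbS$, and it lies between $0$ and the identity. It is continuous in $\bbx$ on the closed simplex, so it is uniformly continuous in $\bbv$.

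(ii) Put $d(x)=\int_x^1ds/w(s)\le1/x$. Define $\chi(d(x))=w(x)$, and let $\chi=0$ beyond the range of $d$. Changing variables gives $\int\chi=1$. If $x_i>0$, then $\Delta\le h'(x_j)-h'(x_i)\le d(x_i)$, which gives both bounds. The last claim holds for every nonincreasing integrable function.

(iii) By (i), $|\tilde\bbP^{t+1}-\tilde\bbP^t|\le\ep\|\bbG\|(2|\tilde\bbP^t|+|\tilde\bbP^{t-1}|)$, where $\tilde\bbP^0:=\tilde\bbP^1$. Induction gives the stated bound together with $|\tilde\bbP^{t-1}|\le2|\tilde\bbP^t|$. So $\bbP^1\mapsto\bbP^t$ is $C^1$ and bi-Lipschitz, and hence a diffeomorphism.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Let $Q(z)=\re(p\bar q)\le|z|^2/2$. If $a$ is an even leader, then $\omega^a$ is within angle $\pi/3$ of $p$, so $\re(e^{\mathrm i\psi}\omega^a\bar p)\ge|p|/4$. The same holds for odd leaders and $q$. By~\eqref{eq:pq}, $dQ/dt\ge|z|/4$ almost everywhere. Let $[0,t_*]$ be the maximal initial interval on which $z=0$. For $t>t_*$ we have $Q>0$ and $\frac d{dt}\sqrt{2Q}\ge1/4$. This proves the first claim.

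Now let $t_*=0$. At positive times, $p$ and $q$ are nonzero and do not point in opposite directions. We first show that every tie breaks immediately. Suppose that $a$ and $a+2$ are tied leaders. Against $a+1$ and against $a+3$, block $a+2$ earns strictly more than $a$. Against $a-1$ it earns strictly less. The opponent's leaders cannot be $\{a-1,a+3\}$, as $p$ and $q$ would then be opposite. So the tie breaks at once, unless the opponent's leaders are $\{a-1,a+1\}$. In that case the same reasoning, with the players exchanged, shows that the opponent's tie breaks at once. Once one player has a unique leader, the other's three scores move at distinct rates, so any remaining tie breaks too.

The winner of a tie is not the worst reply to the opponent's leader. So after any tie the leaders are consecutive blocks $n,n+1$. From then on the lead of $n+1$ grows, $n+4$ falls behind $n$, and $n+2$ catches up with $n$. The next pair of leaders is therefore $n+1,n+2$, and so on.

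Block $n+2$ lost the lead at the end of stage $n-4$. Its deficit grows at rates $\gamma_1$, $\gamma_2$ and $\gamma_1+\gamma_2$ in stages $n-3$, $n-2$ and $n-1$. It shrinks to zero at rate $\gamma_1$ in stage $n$. Thus
\begin{equation}\label{eq:rec}
\gamma_1\ell_n=(\gamma_1+\gamma_2)\ell_{n-1}+\gamma_2\ell_{n-2}+\gamma_1\ell_{n-3}.
\end{equation}
In particular the stage lengths increase, so the stages after any tie cover all later times.

Ties occur at arbitrarily small times. Otherwise one pair of blocks would lead on an initial interval, and each would be the best reply to the other, which is impossible. So the stages are indexed by $\mathbb Z$, and their lengths form a positive two-sided solution of~\eqref{eq:rec}. The companion matrix of~\eqref{eq:rec} is nonnegative and primitive. By the Perron--Frobenius theorem, the images of the nonnegative cone under its powers shrink to the Perron ray. By~\eqref{eq:psi} its Perron root is $\Lambda$. Hence $\ell_n$ is proportional to $\Lambda^n$.
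\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
\emph{Approximation.} Cut $f$ off outside a large disc, extend it periodically, and truncate the Fourier series. This gives
\[
F_0(\xi)=\sum_{k=1}^{k_*}A_k\sin Y_k(\xi),\qquad Y_k(\xi)=\inner{n_k}{\xi}+\vartheta_k,\qquad A_k,n_k\in\rr^2,
\]
with $|F_0|\le1+\mu/2$ everywhere, and with $|F_0-f|\le\mu/2$ and $\|DF_0-Df\|\le1/8$ on $|\xi|\le2$. Adding terms with $A_k=0$, we may assume that the $n_k$ span $\rr^2$.

Let $B=1+\sum_k|A_k|$. Take a grid $y_0<\dots<y_M$ whose endpoints are multiples of $\pi$, such that $Y_k(\xi)\in(y_0,y_M)$ for all $k$ and all $|\xi|\le2B$. Let $\mathsf s$ be the piecewise linear interpolant of the sine on this grid, extended by zero, and let $\mathsf s_j'$ be its slope on $[y_j,y_{j+1}]$. Choose the grid so fine that $|\mathsf s-\sin|\le\mu/(2B)$ on $[y_0,y_M]$, and $|\mathsf s_j'-\cos|\cdot\sum_k|A_k||n_k|\le1/8$ on $[y_j,y_{j+1}]$.

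\emph{Slots.} Fix $1\le d_0<\dots<d_{M-1}\le2$ and a small $\eta>0$. Slot $0$ is $[\Lambda^{-2},1-\Lambda^{-1}]$. Slots $1,\dots,k_*$ are disjoint closed intervals, in this order, inside $(1-\Lambda^{-1},1)$. Each consists of pieces $j=M-1,\dots,0$ from left to right, and piece $j$ has length $\eta(y_{j+1}-y_j)/d_j$. They fit if $\eta$ is small.

For a large $N$, define a continuous piecewise linear function $\Phi$ on $\rr$ as follows. It vanishes to the left of slot $0$ and has slope $N-1$ on slot $0$. It has slope $(2k+1)N-d_j$ on piece $j$ of slot $k\ge1$. It has slope $(2k+2)N$ on the gap after slot $k\ge0$, the last gap being unbounded. The slopes increase, so $\Phi$ is convex.

\emph{Lines.} We take all the linear pieces of $\Phi$, with $e_i=0$, and add one \emph{cursor} of slope $(2k+1)N$ for each slot $k$. Cursor $0$ is the red line. Its height is fixed by requiring that it exceed $\Phi$ by $s-1/2+\Lambda\re\xi$ on slot $0$. Cursor $k\ge1$ exceeds $\Phi$ by $\eta(Y_k(\xi)-y_0)$ at the right end of its slot. It therefore exceeds $\Phi$ by $\eta(Y_k(\xi)-y_j)$ at the right end of piece $j$. Piece $j$ of slot $k\ge1$ has output $-A_k\mathsf s_j'd_j/\eta$. All other outputs are zero.

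The outputs, and hence $H$, do not depend on $N$. For $|\xi|\le H$, the excess of a cursor over $\Phi$ on its own slot is bounded independently of $N$. Outside the slot, the excess falls at rate at least $N$. For large $N$, each cursor is thus strictly below $\Phi$ outside an arbitrarily small neighborhood of its slot. This gives (E1) and (E2), and shows that different slots do not interfere.

\emph{Proof of (E3).} Piece $j$ of slot $k$ is on top for a time equal to $\eta/d_j$ times the length of $[y_j,y_{j+1}]\cap[Y_k(\xi),\infty)$. Hence
\[
F(\xi)=-\sum_kA_k\int_{Y_k(\xi)}^\infty\mathsf s'=\sum_kA_k\,\mathsf s(Y_k(\xi))\qquad(|\xi|\le H).
\]
A sequence as in (E3) satisfies $|\xi_{n+1}|\le\mu|\xi_{n-5}|+B$, so $|\xi_n|\le2B$ after boundedly many terms. On that disc $|F-F_0|\le\mu/2$, so $|\xi_{n+1}|\le\mu|\xi_{n-5}|+1+2\mu$. After boundedly many further terms $|\xi_n|\le2$. Then $|\xi_{n+1}-f(\xi_n)|\le\mu+2\mu+\mu$.

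\emph{Proof of (E4).} An adjacent pair contributes only if it consists of a cursor $k\ge1$ and a piece $j$ of slot $k$. Then $Y_k(\xi)\in[y_j,y_{j+1}]$, and the contribution is the flow on the pair times $A_k\mathsf s_j'n_k\trans$. For $|\xi|\le2$, cursor $k$ is alone on top on some interval. The slope of the top line increases with $s$, so no adjacent pair jumps over this cursor. The flow into it is therefore exactly $1$, and all of it comes from such pieces $j$. So the sum in (E4) is within $1/8$ of $DF_0(\xi)$.

\emph{Proof of (E5).} The pieces of $\Phi$ have distinct slopes and do not all pass through one point. So $(\lambda_i)$ and $(\nu_i)$ are linearly independent already on these pieces, where $e_i=0$. The vectors $e_i$ of the cursors span $\rr^2$. Hence $(\lambda_i)$, $(\nu_i)$ and the two coordinates of $(e_i)$ are linearly independent.
\end{proof}

\section{Almost Every Run Locks onto the Clock}\label{app:lock}

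This appendix and the next prove Theorem~\ref{thm:sim}.

\subsection{Conventions and Coordinates}

The number $\Lambda$, the map $f$ and the lines are fixed. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on them. The other parameters are chosen in this order: $\sigma$; the game in $\calU_\sigma$ and the regularizers; $\ep$; the exponent $\beta$, the optimism weights and the start; the time.

A quantity is \emph{negligible} if it tends to $0$ with time when all else is fixed, uniformly over the starts under consideration. It is $o(1)$ if it can be made smaller than any tolerance by taking $\sigma$ small, then $\ep$ small, and then the time large. A negligible quantity stays negligible when multiplied by a constant that depends on $\sigma$. To prove that a quantity is $o(1)$, it suffices to consider sequences of runs with $\sigma\to0$, in which $\ep\to0$ and the time tends to infinity as fast as we please. The threshold for $\sigma$ obtained in this way does not depend on the algorithm.

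For an actual run, define
\[
M_a(t)=\sum_{s<t}\sum_ix^s_{a,i},\qquad O_a(t)=\sum_{s<t}\sum_ic_ix^s_{a,i},\qquad U_a(t)=\Big(\frac{P^t_{a,i}-P^t_{a,0}}\sigma\Big)_{i\ge1},
\]
and
\[
z_t=(p_t,q_t)=\frac23\Big(\sum_{a\text{ even}}P^t_{a,0}\omega^a,\ \sum_{a\text{ odd}}P^t_{a,0}\omega^a\Big).
\]
Together, $z$ and the $U_a$ determine the scores up to one constant for each player. Since $L_0\equiv0$, equation~\eqref{eq:summed} shows that~\eqref{eq:pq} holds for $z_t$ with error $o(1)t$. By~\eqref{eq:summed} and~\eqref{eq:game},
\begin{equation}\label{eq:U}
U_{a,i}(t)=\lambda_i\big(M_{a+1}-\Lambda^{-2}M_{a+3}\big)+\nu_i\kappa M_{a+3}+\inner{e_i}{\Lambda O_{a-1}}+o(1)t .
\end{equation}
The main term is $\ell\cdot L_i(s,\xi)$, where
\begin{equation}\label{eq:read}
\ell=\kappa M_{a+3},\qquad s=(M_{a+1}-\Lambda^{-2}M_{a+3})/\ell,\qquad\xi=\Lambda O_{a-1}/\ell.
\end{equation}

Let $\rho_0\le1/10$ be the absolute constant chosen in the proof of Lemma~\ref{lem:null}. A start is \emph{locked} if $|z_t|>\rho_0t$ for infinitely many $t$.

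\subsection{Locked Runs Follow a Spiral}

\begin{lemma}\label{lem:lock}
For small $\sigma$, every locked start has a neighborhood of locked starts. Uniformly on that neighborhood, for each fixed $S$, the functions $u\mapsto M_a(ut)/t$ and $u\mapsto z_{ut}/t$ are within $o(1)$ of those of a spiral on $[0,S]$.
\end{lemma}

\begin{proof}
Consider a sequence of runs and times $t$ with $\sigma\to0$, $t\ep_t\to\infty$ and $|\bbP^1|/t\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of the rescaled functions converges locally uniformly. Scores within a block differ by $o(1)t$. So if a block is not a leader of the limit at some $u>0$, then all its clones trail by a positive multiple of $t$ near that time. By Lemma~\ref{lem:basic}(ii), their probabilities tend to $0$. Thus the limit is an ideal run.

If $|z_t|>\rho_0t$ along the sequence, then the limit has $t_*\le1$. By Lemma~\ref{lem:clock}, it satisfies $|z(u)|\ge u/8>\rho_0u$ on $[2,4]$. Consequently, for small $\sigma$, bounded starts and large $t$, the inequality $|z_t|>\rho_0t$ implies $|z_{t'}|>\rho_0t'$ on $[2t,4t]$. By iteration it implies this for all $t'\ge2t$. The inequality at time $t$ is an open condition on the start, which gives the neighborhood. On it, limits taken at much later times satisfy $|z(u)|\ge\rho_0u$ for all $u>0$. They have $t_*=0$, so they are spirals.
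\end{proof}

\subsection{The Other Starts Form a Null Set}

\begin{lemma}\label{lem:null}
For small $\sigma$ and then small $\ep$, almost every start is locked.
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$, $c_1$, $C_1$ and $C_2$ denote absolute constants. Fix a start that is not locked, and let $t$ be large.

\emph{Step 1: only the clones $0$ survive.} Since $|z_t|\le t/10$, equation~\eqref{eq:pq} gives $M_a/t\in[1/4,1/2]$ for all $a$. In~\eqref{eq:read} we then have $0\le s\le4\Lambda^{-3}$ and $|\xi|\le H$. By (E1) and compactness, there is $c_*>0$, depending only on $\Lambda$ and the lines, such that
\begin{equation}\label{eq:frozen}
P^t_{a,0}-P^t_{a,i}\ge c_*\sigma t\qquad\text{for all }a\text{ and all }i\ne0.
\end{equation}
So the probabilities of the clones $i\ne0$, and their weights $w$, are negligible.

\emph{Step 2: the play stays near uniform on the clones $0$.} Let $X_t=\sum_{a\text{ even}}x^t_{a,0}\omega^a$, and define $Y_t$ likewise for odd $a$. Probabilities are ordered like scores, so $X_t$ and $p_t$ lie in a common sector of angle $\pi/3$. Moreover, $|X_t|$ is within absolute constant factors of $\min\{\ep_t|p_t|,1\}$. The upper bound follows from Lemma~\ref{lem:basic}(i). For the lower bound, if $|X_t|\le1/4$ then the three probabilities exceed $1/7$, and $h''\le49$ on $[1/7,1]$. The same statements hold for $Y_t$ and $q_t$.

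Let $\delta>0$ be a small absolute constant. For small $\sigma$ and $\ep$, the increment $z_{t+1}-z_t$ is within $\delta^2$ of $e^{\mathrm i\psi}(Y_t,X_t)$. Indeed, the optimistic term is at most $\ep$ times a constant depending on the size of the game. Put $Q_t=\re(p_t\bar q_t)$ and $m_t=\min\{\ep_t|z_t|,1\}$. If $\ep_t|z_t|\ge\delta$, the increment has length $O(m_t)$. Using $\delta^2\le\delta m_t$ and $m_t\le\ep|z_t|$ to absorb the error terms, we get
\begin{equation}\label{eq:lyap}
Q_{t+1}-Q_t\ge c_1|z_t|m_t,\qquad|z_{t+1}|^2-|z_t|^2\le C_1(Q_{t+1}-Q_t),
\end{equation}
with $c_1$ and $C_1$ independent of $\delta$. We set $\rho_0=\min\{1/10,c_1/4\}$.

Suppose that $Q_t>(\delta/\ep_t)^2$ at some large time. Then~\eqref{eq:lyap} applies, and $Q$ increases by at least $c_1\delta^2/\ep_t$. Since $\beta<1$, this exceeds the increase of $(\delta/\ep_t)^2$, so the inequality persists. Hence $Q_{t+1}-Q_t\ge c_1\delta\sqrt{Q_t}$ from then on, and $\sqrt{Q_t}$ grows linearly. It follows that eventually $m_t=1$ and $\sqrt{Q_{t+1}}-\sqrt{Q_t}\ge c_1/3$. This contradicts $|z_t|\le\rho_0t$. So $Q_t\le(\delta/\ep_t)^2$ for all large $t$.

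The region $\ep_t|z_t|<\delta$ is visited infinitely often. Otherwise~\eqref{eq:lyap} would make $Q_t$ grow like $t^{1+\beta}$, against the bound just proved. An excursion from this region begins at a time $t'$ with $\ep_{t'}|z_{t'}|\le2\delta$. During the excursion, \eqref{eq:lyap} gives $|z_t|^2\le|z_{t'}|^2+C_1(Q_t-Q_{t'})$. Therefore, for all large $t$,
\begin{equation}\label{eq:center}
\ep_t|z_t|\le C_2\delta .
\end{equation}

\emph{Step 3: instability.} For a large $t_0$, let $\calN(t_0)$ be the closed set of starts that satisfy~\eqref{eq:frozen} and~\eqref{eq:center} for all $t\ge t_0-1$. It suffices to show that $\calN(t_0)$ is null. Take two of its runs, and mark differences by tildes. Both conditions are convex in $\bbP^t$, so they hold on the segment between the two score vectors. There the clones $0$ of a player have probabilities $1/3+O(\delta)$ and weights $\bar w(1+O(\delta))$, where $\bar w=w(1/3)\in[1/9,1]$. The other weights are negligible.

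Put $\mathcal E_t=\re(\tilde p_t\overline{\tilde q_t})-\eta^2|\tilde\bbP^t|^2$, where $\eta>0$ is small in terms of $\|\bbG\|$. Suppose that $\mathcal E_t>0$ for some $t\ge t_0$. Then $|\tilde\bbP^t|\le|\tilde z_t|/\eta$. By Lemma~\ref{lem:basic}(i), up to a total error $O(\delta)\ep_t|\tilde z_t|$, the difference $\tilde\bbx^t$ is supported on the clones $0$. Its entries there are $\ep_t\bar w_1\re(\tilde p_t\omega^{-a})$ for Player 1 and $\ep_t\bar w_2\re(\tilde q_t\omega^{-a})$ for Player 2. For small $\ep$, Lemma~\ref{lem:basic}(iii) gives $|\tilde\bbP^t-\tilde\bbP^{t-1}|\le\delta|\tilde z_t|$, so the same description holds for $\tilde\bbx^{t-1}$. Hence
\[
\tilde z_{t+1}-\tilde z_t=\tfrac32\ep_te^{\mathrm i\psi}(\bar w_2\tilde q_t,\bar w_1\tilde p_t)+O(\delta)\ep_t|\tilde z_t|,\qquad
|\tilde\bbP^{t+1}-\tilde\bbP^t|=O(\|\bbG\|)\ep_t|\tilde z_t|.
\]
For small $\delta$, $\eta$ and $\ep$, it follows that
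\[
\mathcal E_{t+1}-\mathcal E_t\ge\big(\tfrac17-O(\delta)-O(\eta\|\bbG\|)\big)\ep_t|\tilde z_t|^2\ge\ep_t\mathcal E_t/10 .
\]
So $\mathcal E_t$ grows faster than any polynomial. This is impossible, because scores grow at most linearly.

Thus $\mathcal E_{t_0}\le0$ for any two runs from $\calN(t_0)$. For small $\eta$, the quadratic form $\mathcal E$ is positive on some vector. The image of $\calN(t_0)$ at time $t_0$ meets each line parallel to that vector at most once, so it is null. By Lemma~\ref{lem:basic}(iii), $\calN(t_0)$ is null.
\end{proof}

\section{Completing the Proof of Theorem~\ref{thm:sim}}

We work in a small ball $V$ around a locked start, on which Lemma~\ref{lem:lock} holds. Extend the scores to real $t$ by averaging their piecewise linear interpolant over $[t,t+1]$. They are then $C^1$ jointly in $t$ and the start.

\subsection{The Trajectory}

In stage $n$ of a spiral, the lead of block $n$ over $n+2$ shrinks at rate $\gamma_1$, while its lead over $n+4$ grows. Let $k_0>0$ be the ratio of the first lead to the second at relative time $\Lambda^{-3}$. In the actual run, consider
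\[
(P_{n,0}-P_{n+2,0})-k_0(P_{n,0}-P_{n+4,0}),
\]
which is a linear function of $z$. At relative times in $[\Lambda^{-3}/2,1/2]$ of an approximating spiral, the opponent plays block $n+1$ with probability $1-o(1)$. So this function decreases there at rate at least $\gamma_1/2$, and has a unique zero, which we call $\tau_n$. We number these zeros consecutively. By the implicit function theorem they are $C^1$ in the start, after shrinking $V$, and
\begin{equation}\label{eq:tau}
\tau_{n+1}/\tau_n=\Lambda+o(1),\qquad|\partial\tau_n|=O(|\partial z|),
\end{equation}
where $\partial z$ is taken at the fixed time $\tau_n$. Define
\[
\ell_n=\tau_n\Big/\Big(\Lambda^{-3}+\frac1{\Lambda-1}\Big),\qquad\xi_n=\Pi U_n(\tau_n)/\ell_n .
\]
By~\eqref{eq:U} and (E5), $\xi_n=\Lambda O_{n-1}(\tau_n)/\ell_n+o(1)$.

On a spiral, block $a$ is played in stages $a-1$ and $a$. Summing geometric series gives three facts that hold throughout stages $a-2,\dots,a+1$.
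\begin{itemize}
\item $\kappa M_{a+3}=\ell_a$.
\item $M_{a+1}-\Lambda^{-2}M_{a+3}$ is zero before stage $a$, and afterwards equals the time since stage $a$ began.
\item $M_{a-1}\le\Lambda^2M_{a+3}$, so $|\xi|\le2\max_i|c_i|$ in~\eqref{eq:read}.
\end{itemize}

Let $I_n=[\tau_n,\tau_{n+1}]$, and write $t=\ell_n(s+\frac1{\Lambda-1})$ on it, so that $\Lambda^{-3}\le s\le1+\Lambda^{-2}+o(1)$. Call the owner of block $n$ the \emph{mover}. Apply the three facts with $a=n,n+1,n+2$. Together with Lemma~\ref{lem:lock}, \eqref{eq:U} and (E1), they give the following description of $I_n$.
\begin{enumerate}
\item[(P1)] The opponent's strategy $(n+1,0)$ leads all her other strategies by $\Omega(\sigma\ell_n)$.
\item[(P2)] Call the clones of block $n$ and the strategy $\star=(n+2,0)$ \emph{active}. Every other strategy of the mover trails by $\Omega(\sigma\ell_n)$.
\item[(P3)] $P^t_{n,i}-P^t_{n,0}=\sigma\ell_n(L_i(s,\xi_n)+o(1))$ and $P^t_\star-P^t_{n,0}=\ell_n(\gamma_1(s-1)+o(1))$.
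\end{enumerate}
In particular, near both ends of $I_n$ each player has one strategy that leads by $\Omega(\sigma\ell_n)$. For the mover it is $(n,0)$ at the beginning and $\star$ at the end.

By Lemma~\ref{lem:basic}(ii), up to a total probability of $o(1)\ell_n$, the mover plays the top line while $s<1$ and plays $\star$ afterwards. As $c_0=0$, over $I_n$ the quantity $O_n$ increases by $\ell_n(F(\xi_n)+o(1))$, and every other $O_a$ changes by $o(1)\ell_n$. Block $n$ is also block $n-6$, so $\Lambda O_n(\tau_n)=\ell_{n-5}\xi_{n-5}+o(1)\ell_n$. Therefore
\[
\xi_{n+1}=\mu\xi_{n-5}+F(\xi_n)+o(1).
\]
With~\eqref{eq:tau} and (E3), this proves part (i).

For part (ii), use (E2). If $\re\xi_n\le-1/\Lambda$, then $R=o(1)\ell_n$, while $T\ge\ell_n/\Lambda$. Suppose that $\re\xi_n\ge1/\Lambda$. If $T$ has relative time at most $1-\Lambda^{-1}$, then $T-\tau_n-R\le(\Lambda^{-2}+o(1))\ell_n$. Otherwise $T-\tau_n-R\le(\Lambda^{-1}+2\Lambda^{-2}+o(1))\ell_n$ and $T\ge\ell_n$. Both bounds are at most $2T/\Lambda$.

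\subsection{The Jacobians Form a Flow}

Let $u_i$ be the payoff to the mover's strategy $i$ against $(n+1,0)$. Order the active strategies as $0,\dots,m,\star$. Then
\[
u_j-u_i=\sigma(\lambda_j-\lambda_i+o(1))\quad(i<j\le m),\qquad u_\star-u_i=\gamma_1+o(1),
\]
and these numbers are positive. By (P1), in each round of $I_n$ the mover's score $P_i$ increases by $u_i$ plus a negligible amount.

Let $S^t_{ij}$ be the coefficients of Lemma~\ref{lem:basic}(i) in round $t$. The step-sizes in $I_n$ differ by a factor of at most $2\Lambda$. Since $\Delta\chi(\Delta)\to0$ and $t\ep_t\to\infty$, we have:
\begin{equation}\label{eq:negl}
\text{if in each round of $I_n$ one of $i,j$ trails by $\Omega(\sigma\ell_n)$, then }\sum_{t\in I_n}\ep_tS^t_{ij}\text{ is negligible.}
\end{equation}
This covers all pairs of the opponent, and all pairs of the mover that contain an inactive strategy. For active $i<j$, put
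\[
J_{ij}=(u_j-u_i)\sum_{t\in I_n}\ep_tS_{ij}^t\ \ge0 .
\]

\begin{lemma}\label{lem:flow}
We have $J_{ij}=O(1)$ and $\sum_{i<j}J_{ij}(\one_j-\one_i)=\one_\star-\one_0+o(1)$. Moreover, the matrix
\[
\mathbf D_n=\sum_{i<j\le m}J_{ij}\frac{(c_j-c_i)(e_j-e_i)\trans}{\lambda_j-\lambda_i}
\]
satisfies $\|\mathbf D_n-Df(\xi_n)\|\le1/4+o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, $S^t_{ij}\le\chi(\ep_t|P^t_j-P^t_i|)$. The difference $P^t_j-P^t_i$ increases by at least $(u_j-u_i)/2$ in each round. Comparing the sum with $\int\chi=1$ gives $J_{ij}=O(1)$, uniformly in the regularizer.

Let $\bbv^t=\ep_t\bbP^t$, so that $|\bbv^{t+1}-\bbv^t|=O(\ep_t)$. Let $\bar S^t_{ij}$ be the average of $S_{ij}$ on the segment from $\bbv^t$ to $\bbv^{t+1}$. Telescoping the mover's mixed strategy over $I_n$ gives
\[
\one_\star-\one_0+o(1)=\sum_{i<j}\bar J_{ij}(\one_j-\one_i),\qquad
\bar J_{ij}=\sum_{t\in I_n}\bar S^t_{ij}\big[(v_j^{t+1}-v_i^{t+1})-(v_j^t-v_i^t)\big].
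\]
As in~\eqref{eq:negl}, pairs with an inactive strategy are negligible. We compare $\bar J_{ij}$ with $J_{ij}$ for an active pair. Below, $C_\sigma$ denotes constants that depend only on $\sigma$ and the fixed data.

Take a large $R$. The rounds with $|v^t_j-v^t_i|>R$ contribute at most $C_\sigma\int_{R/C_\sigma}^\infty\chi$ to either sum. There are at most $C_\sigma R/\ep_{\tau_n}$ other rounds. In each of them the bracket equals $\ep_t(u_j-u_i+\text{negligible})$, because the change of step-size contributes only $O(R/t)$. By uniform continuity, $|\bar S^t_{ij}-S^t_{ij}|$ tends to $0$ with $\ep$. Choosing $R$ large, then $\ep$ small, and then the time large gives $\bar J_{ij}-J_{ij}=o(1)$. This proves the second claim.

For the last claim, take a sequence of runs as in our conventions, and pass to a subsequence on which $\xi_n\to\xi$ and $J$ converges. Suppose that $i<j\le m$ are not adjacent at $\xi$. By (E1) and compactness, at each $s\in[0,2]$ one of the two lines is below the top by a fixed margin. So (P3) and~\eqref{eq:negl} give $J_{ij}\to0$. Likewise $J_{i\star}\to0$ for $i\ne m$, since $i$ trails $m$ when $s$ is near or above $1$, and $\star$ trails at all earlier $s$. The limit is therefore a unit flow at $\xi$, followed by one unit from $m$ to $\star$. Now (E4) applies.
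\end{proof}

\subsection{The Derivative}

All derivatives of scores below are taken at fixed times. Put
\[
o_a=\Pi\,\partial U_a,\qquad b_a=\partial U_a-(\inner{e_i}{o_a})_{i\ge1},\qquad b=\sum_a|b_a|,\qquad Y=|\partial z|+b+\sum_a|o_a| .
\]
Unprimed quantities are evaluated at $\tau_n$, and primed ones at $\tau_{n+1}$. We measure $\partial\bbP$ modulo a constant for each player, which the choice maps ignore. Its norm is then comparable to $Y$, with constants that depend on $\sigma$.

We have $\partial\bbx^t=\ep_t\bbS^t\partial\bbP^t$. The sum of $\ep_t\|\bbS^t\|$ over $I_n$ is negligible for the opponent by~\eqref{eq:negl}, and is $O(1/\sigma)$ for the mover by Lemma~\ref{lem:flow}. Each player's scores are driven only by the other's play. So throughout $I_n$ the opponent's $\partial\bbP^t$ is at most $C_\sigma Y$, and the mover's $\partial\bbP^t$ is constant up to a negligible multiple of $Y$. The optimistic terms telescope to the two ends of $I_n$, where they are negligible multiples of $Y$ too.

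Hence, up to a negligible multiple of $Y$, the change of $\partial\bbP$ over $I_n$ is $\bbG\mathbf y$, where
\[
\mathbf y=\sum_{i<j\text{ active}}J_{ij}\,\frac{\partial P_j-\partial P_i}{u_j-u_i}\,(\one_j-\one_i).
\]
For $i<j\le m$, the quotient is
\[
\frac{\partial U_{n,j}-\partial U_{n,i}}{\lambda_j-\lambda_i+o(1)}=\frac{\inner{e_j-e_i}{o_n}}{\lambda_j-\lambda_i}+O(b)+o(1)Y,
\]
where $U_{n,0}:=0$. These terms move probability only within block $n$. For $j=\star$, the quotient has absolute value at most $\sqrt3|\partial z|/\gamma_1+o(1)Y$, and the total flow into $\star$ is $1+o(1)$.

In particular $\mathbf y=O(Y)$. So replacing $\bbG$ by $\bbG_\sigma$ changes $\partial z'$ and the $\partial U_a'$ by only $O(\sigma)Y$. The vector $\mathbf y$ moves a mass of absolute value at most $\sqrt3\Lambda|\partial z|+o(1)Y$ between blocks $n$ and $n+2$. Its output in block $n+2$ is zero, since $c_0=0$. Its output in block $n$ is
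\[
\sum_ic_iy_{n,i}=\mathbf D_no_n+O(b+|\partial z|)+o(1)Y .
\]
Substituting in~\eqref{eq:game} and using (E5), we obtain
\begin{align*}
o_{n+1}'&=o_{n+1}+\Lambda\mathbf D_no_n+O(b+|\partial z|)+o(1)Y,\\
o_a'&=o_a+o(1)Y\qquad(a\ne n+1),\\
b'&\le b+O(|\partial z|)+o(1)Y,\\
|\partial z'|&\le(1+3\Lambda)|\partial z|+o(1)Y .
\end{align*}

Choose $N$ much larger than the implied constants and than $\sup_{|\xi|\le2}\|Df(\xi)\|$. This choice is made before $\sigma$. Define
\[
r_n=\frac1{\ell_n}\Big(\sum_{a\ne n}|o_a|+Nb+N^2|\partial z|\Big),\qquad\hat o_n=\frac{o_n}{\ell_n},
\]
both evaluated at $\tau_n$. Then $Y\le\ell_n(|\hat o_n|+r_n)$. Divide the four estimates by $\ell_{n+1}=(\Lambda+o(1))\ell_n$ and apply Lemma~\ref{lem:flow}. Once the $o(1)$ terms are small enough,
\[
|\hat o_{n+1}-Df(\xi_n)\hat o_n|\le\tfrac12(|\hat o_n|+r_n),\qquad r_{n+1}\le\tfrac72(|\hat o_n|+r_n).
\]
The time derivative of $U_n$ is $O(1)$. So~\eqref{eq:tau} and the definition of $\xi_n$ give
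\[
\partial\xi_n=\hat o_n+O(|\partial z|/\ell_n)=\hat o_n+O(r_n/N^2).
\]
For large $N$, this proves part (iii).

For part (iv), Lemma~\ref{lem:basic}(iii) lets us prescribe $\partial\bbP^t$ freely at the round $t=\lfloor\tau_n\rfloor$. Choose it so that $\partial U_n=\ell_n(\inner{e_i}{u})_{i\ge1}$, while $\partial z$ and all other $\partial U_a$ vanish. Near $\tau_n$ both players' Jacobians are negligible, so the interpolation changes these values by a negligible fraction. Hence $\partial\xi_n=u+o(1)$ and $r_n=o(1)$.

By Lemma~\ref{lem:null}, almost every start is locked. This completes the proof of Theorem~\ref{thm:sim}.\qed

\end{document}
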